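# Statistical Query Lower Bounds for Learners That Combine Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Statistical Query (SQ) lower bounds extend to a large family of learners that compute on the noisy examples themselves. We strengthen Yang's honest SQ-oracle so that a query is a circuit, with arbitrary gates and of any depth, evaluated on a whole batch of examples. The only restriction is that each gate be stable when a small fraction of the batch is resampled. At high noise rates this admits all small-depth circuits, as well as the algorithm of Blum, Kalai and Wasserman (BKW), which breaks the SQ bounds.

For every concept class of SQ-dimension $d$, at noise rate $1/2-1/\mathrm{polylog}(d)$, such a learner needs circuits of total size $d^{\Omega(1/\log\log d)}$. For PARITY on $n$ bits, at noise rate $(1-n^{-c})/2$ with $c\ge12$, the optimal size is $2^{(1+o(1))n/\log_2 n}$. Thus BKW is optimal in this model, including the constant in the exponent.

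We also simulate every such learner by statistical queries. Consequently, under a fixed distribution, a class that these learners handle at cost polynomial in $1/(1-2\eta)$, where $\eta$ is the noise rate, has polynomial SQ complexity. As a by-product, we show that Wagner's exponent for dense $k$-SUM cannot be improved by constant-depth circuits, for any $k$. All the results are unconditional.

## 1 Introduction

### 1.1 Statistical Queries and Noise

In the SQ model of Kearns [K93], a learner sees only estimates of averages over a random labeled example. Suppose each label is flipped with probability $\eta=(1-\gamma)/2$. These averages can still be estimated, at a cost polynomial in $1/\gamma$, so every SQ algorithm tolerates noise. Kearns asked about the converse.

The question matters because we can prove lower bounds in the SQ model. A class with $d$ nearly uncorrelated concepts has SQ complexity $d^{\Omega(1)}$ [BFJ+94]. Yang [Y01, Y05] extended this to uniformly correlated concepts, and to arbitrary classes through the eigenvalues of the correlation matrix. Later work characterized SQ complexity in general [S09, F12, F17]. These bounds are often read as evidence about all noise-tolerant algorithms. We ask how much of that reading can be proved.

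### 1.2 Gaps Between the Two Models

The reading is not literally correct. Jackson [J00] learned $n$-bit PARITY at noise rate $1/2-1/\mathrm{poly}(n)$ in time about $2^{n/2}$, while SQ-based algorithms need time about $2^n$. One purpose of [Y05] was to establish this gap against a more realistic oracle. The BKW algorithm [BKW03] widens the gap much further. It adds up examples in $a$ rounds, cancelling $n/a$ coordinates in each, and runs in time about $2^{n/a}\gamma^{-2^{a+1}}$. For $\gamma=1/\mathrm{poly}(n)$ this gives $2^{(1+o(1))n/\log_2n}$.

Two questions remain. Can the gap be larger still, for PARITY or for some other class? And is there a superpolynomial gap when the cost must be polynomial in $1/\gamma$, which that of BKW is not? Feldman [F17] found such a gap for distribution-free learning, and pointed out that the question is open for a fixed distribution.

### 1.3 Oracles That Combine Examples

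To rule out better algorithms for noisy PARITY outright would separate P from NP. So we need a model, and it should contain BKW.

The honest SQ-oracle [Y01, Y05], also called 1-STAT [FGR+17], evaluates a boolean function on one fresh example at a time. Its total sample count serves as a bound on running time, but it cannot combine examples. Queries on logarithmically many examples add no power for weak learning [BKW03]. Memory-sample bounds [GRT18] apply only to learners with $O(\log^2d)$ bits of memory. Bounds for low-degree tests [BBH+21] and linear tests [BCG+20] do allow examples to be combined, but they do not charge for *finding* the examples to combine. That search is where BKW spends its time.

We let the learner give the honest oracle a circuit on a whole batch of examples, and we charge for its size. Wires carry values of any length and gates compute arbitrary functions. We require only *stability*: on a typical batch, resampling a $\gamma^{1/6}$ fraction of the examples is unlikely to change any given gate.

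### 1.4 Our Contributions

We call such a learner *stable*, and we call the total size $S$ of its circuits its *budget*. The results hold when $\gamma\le(16\log S)^{-6}$.

1. **A lower bound for every class (Theorem 1).** For a class of SQ-dimension $d$, the budget must be at least $d^{\Omega(1/\log\log d)}$. For circuits of constant depth it must be $d^{\Omega(1)}$, once $\gamma$ is below a suitable inverse power of $\log S$. As in [Y05], the bound comes from an eigenvalue and allows arbitrary correlations.

2. **A simulation (Theorem 2).** Every stable learner can be simulated with $S^{O(r+1)}$ ordinary statistical queries, where $r$ is about $\log(\log S/\log(1/\gamma))$. If $S$ is polynomial in $1/\gamma$, then $r$ is a constant. So for stable learners and a fixed distribution, the converse that Kearns asked about holds in the sense of query complexity.

3. **The optimality of BKW (Theorem 3).** For $2^{-o(n)}\le\gamma\le n^{-12}$, the least budget for PARITY satisfies
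$$\log_2S=(1+o(1))\,\frac{n}{\log_2\big(n/\log_2(1/\gamma)\big)}.$$

4. **The optimality of Wagner's algorithm (Theorem 4).** A constant-depth circuit that finds $k$ elements with sum zero, in a random list from a group of order $N$, has size at least $N^{1/(\lfloor\log_2k\rfloor+1)-o(1)}$. This is the exponent of [W02].

To our knowledge, Theorem 3 is the first unconditional lower bound that matches BKW in a model containing it. Wagner's exponent was known to be optimal under conjectures, for $k\le5$ [DKK21] and up to a constant factor for large $k$ [BSV21]. Lin [L26a, L26b] proved $\mathsf{AC}^0$ lower bounds for the worst-case and planted versions of $k$-SUM, which differ from the dense search problem.

The results have limits. They say nothing about constant noise rates or about unstable computations, such as Gaussian elimination on many examples. Averaging is free across queries, but a gate that holds the average of a large batch is not stable. The simulation preserves query complexity, and we do not bound its running time.

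We use several known ideas. Following sets of relevant inputs from a gate to its arguments is due to Rossman [R08]. The second-moment argument in Lemma 2 is modeled on the proof in [MNSZ22] of the spread lemma of [ALWZ21]. An averaged relative of that lemma, for functions of low sensitivity, appears in [GSW16]. Truncating a multilinear expansion by Taylor's theorem is used in [CGL+21], and the update rule in our simulation comes from [F12]. The main new step is Lemma 4. It shows that every set of $k$ examples that a circuit finds has one member without which the others can be described, at a cost of only $\log_2k$ choices of a gate.

### 1.5 Organization of the Rest of the Paper

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 the simulation. Section 5 treats PARITY and $k$-SUM. Section 6 lists open problems.

## 2 Notations and Definitions

### 2.1 Mathematical Notations

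Logarithms are to base 2. Let $Z$ be a finite set, and let $z,w\in Z^m$. For $J\subseteq[m]$, we write $z^J$ for the sequence that equals $w$ on $J$ and $z$ elsewhere. For a function $F$ from $Z^m$ to a real vector space, put
$$\partial_BF(z)=\sum_{J\subseteq B}(-1)^{|B\setminus J|}F(z^J).$$
This depends on $w$ only through $w_B=(w_i)_{i\in B}$. For all $J$, and for disjoint $A$ and $I$, we have
$$F(z^J)=\sum_{B\subseteq J}\partial_BF(z),\tag{1}$$
$$\partial_{A\cup I}F(z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\partial_AF(z^J).\tag{2}$$
The coefficients of an expansion of the form (1) are unique.

### 2.2 Learning Concepts from Noisy Examples

Fix a known distribution $D$ on a finite set $\Sigma$. Write $\langle f,g\rangle=E_D[fg]$ and $\|f\|^2=\langle f,f\rangle$. A *concept* is a function $f:\Sigma\to\{-1,+1\}$. The *advantage* of a hypothesis $H:\Sigma\to[-1,1]$ on the target $f$ is $\langle H,f\rangle$. For a learner, we take the expectation of this quantity.

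Fix $0<\gamma\le1/2$, and let $Z=\Sigma\times\{-1,+1\}$. For $\psi:\Sigma\to[-1,1]$, define a distribution on $Z$ by
$$P_\psi(x,y)=D(x)\,\frac{1+\gamma y\psi(x)}2 .$$
For a concept $f$, this is the distribution of examples at noise rate $(1-\gamma)/2$. We write $U=P_0$. Note that $U\le2P_\psi$ pointwise.

An *adversarial SQ-oracle* takes $g:Z\to[-1,1]$ and a tolerance $\tau$, and returns any number within $\tau$ of $E_D[g(x,f(x))]$. By binary expansion, such a query reduces to $O(\log(1/\tau))$ boolean ones.

### 2.3 The Circuit Oracle

**Definition 1 (Circuit)** *A* circuit *$C$ on $Z^m$ is a sequence of gates, each taking values in some finite set. An* input gate *is an arbitrary function of one example $z_i$, and each example is read by at least one input gate. Every other gate is an arbitrary function of two earlier gates. The last gate is the output. The* size *$|C|$ is the number of gates, so $m\le|C|$.*

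*An input gate has* rank *0. A gate whose arguments have ranks $r_1\le r_2$ has rank $\max(r_1+1,r_2)$. The rank of $C$ is that of its output.*

The rank is the Horton–Strahler number, and it is at most the depth.

**Definition 2 (Stability)** *To* resample $z$ at rate $q$ *is to replace each $z_i$, independently with probability $q$, by a fresh draw from $U$. A sample $z$ is* $s$-stable *for $C$ if, for every gate and every $q\le1/s$, resampling $z$ at rate $q$ changes the value of that gate with probability at most $1/4$. The circuit is* $(s,\delta)$-stable *if, for every $\psi$, a sample from $P_\psi^m$ is $s$-stable with probability at least $1-\delta$.*

**Definition 3 (Stable Learner)** *The* circuit oracle *for $\psi$ takes a circuit $C$ with output in $\{0,1\}$, draws a fresh $z$ from $P_\psi^m$, and returns $C(z)$. We write $p_C(\psi)$ for the probability that it returns 1. A* stable learner with budget $S$ *is a randomized, adaptive, computationally unbounded algorithm that queries this oracle. On every run, its circuits must be $(\gamma^{-1/6},S^{-2})$-stable and have total size at most $S$.*

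Throughout, we assume that the noise is high:
$$S\ge2,\qquad\gamma\le(16\log S)^{-6}.\tag{3}$$

Every circuit on $M$ examples is $(4M,0)$-stable. In particular, an honest SQ algorithm on noisy examples is a stable learner, and its budget is its total sample count. The same remark shows that the stability parameter has to be tied to $\gamma$. Indeed, a circuit on $O(\gamma^{-2}\log d)$ examples can gather them into one gate and identify the target among $d$ uncorrelated concepts.

Small depth also implies stability, even with unbounded fan-in.

**Definition 4 (Selection Circuit)** *A* selection gate *has any number of ordered arguments and a designated blank value. It outputs its first non-blank argument, or the blank if there is none. A* selection circuit *may use these gates in addition to those of Definition 1. Input gates have depth 0. We regard it as a circuit by replacing each selection gate with the chain of binary gates that compute the selections among its first $2,3,\dots$ arguments. Size is measured after this replacement, and depth before it.*

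A selection circuit of depth $h$ has rank at most $h$. AND and OR are selection gates, so $\mathsf{AC}^0$ circuits are included, with arbitrary preprocessing of each example. So are priority CRCW PRAMs, with constant depth per step, because a read is a selection among the earlier writes to the same address.

The next lemma follows from the switching lemma, and we prove it in Appendix A.

**Lemma 1 (Small Depth)** *Let $U\le2P$ be distributions on a finite set $Z$, let $C$ be a selection circuit of depth $h$, and let $t\ge1$ be an integer. A sample from $P^m$ is $(36t)^{h+1}$-stable for $C$ with probability at least $1-8|C|2^{-t}$.*

Take $t=\lceil3\log S\rceil+3$. Then *every* learner that uses selection circuits of depth $h$ and total size $S$ is stable, provided that
$$\gamma\le(256\log S)^{-6(h+1)}.\tag{4}$$

## 3 The Lower Bound: Arbitrary Concept Classes

Consider a stable learner with budget $S$ whose circuits have rank at most $h$. We allow $h=\infty$. The following parameters are used in this section and the next:
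$$L=\frac{4\log S}{\log(1/\gamma)},\qquad r=\min\{h,\lfloor\log\max(L,1)\rfloor\},$$
$$\theta=\frac4{\log(1/\gamma)},\qquad W=S^{1+(1+\theta)r}.$$
By (3), $\theta\le1/6$ and $L\le(\log S)/6$.

**Theorem 1** *Let the target $f$ be drawn from any distribution on concepts. Put*
$$\psi=E[f],\qquad\xi_0=E_D|\psi|,\qquad\kappa=\max_{\|v\|=1}E_f\langle v,f-\psi\rangle^2 .$$
*The average advantage of a stable learner with budget $S$ is at most*
$$\xi_0+2S\sqrt{\kappa W}+8/S.$$

Here $\xi_0$ is the best advantage available without any query. If $f$ is uniform in a class $\mathcal F$, then $\kappa\le\lambda_1/|\mathcal F|$, where $\lambda_1$ is the largest eigenvalue of the correlation matrix.

**Corollary 1** *Let $f$ be uniform among $d$ concepts whose pairwise correlations are within $1/d$ of some $\lambda\in[0,1]$. A stable learner with average advantage at least $\xi_0+10/S$ has*
$$S\ge(d/2)^{1/(5+(1+\theta)r)}.$$
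*Hence $S\ge d^{\Omega(1/\log\log d)}$. For selection circuits of depth $h$ satisfying (4), we have $S\ge(d/2)^{1/(5+2h)}$.*

**Proof:** The correlation matrix is the sum of $\lambda$ times the all-ones matrix, $(1-\lambda)I$, and a matrix of norm at most 1. Centering the concepts removes the first summand, so $\kappa\le2/d$. Theorem 1 gives $\kappa WS^4\ge1$, which is the first claim. For the others, use $r\le h$, and $r\le\log\log d$ when $S\le d$. ■

The proof of the theorem expands $p_C(f)-p_C(\psi)$ as a sum over sets of examples, and has three steps.

1. Only few sets of each size contribute to the sum.
2. In each contributing set, all but one of the examples can be described cheaply without looking at the last one.
3. The noise suppresses the large sets. For a small set, we fix all the examples but the last, and what remains is a single statistical query.

### 3.1 Why the Previous Techniques Do Not Apply

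The arguments of [Y05] bound the effect of a function of one example. No similar bound holds for an arbitrary function of $m$ examples, so we must use the size of the circuit.

It is also not enough to fix the unlabeled examples and study the circuit as a function of the labels. Among $m$ random vectors in $\{0,1\}^n$, some $O(n/\log m)$ sum to any prescribed vector. A circuit that is told which ones can detect a bias of $\gamma^{O(n/\log m)}$. So this approach stops near $2^{\sqrt{n\log(1/\gamma)}}$. We have to show that such sets are hard to find.

### 3.2 Active Sets

In Sections 3.2 and 3.3, $Z$ is any finite set and $U$ is any distribution on it. Fix a circuit $C$ and a number $s\ge4$. "Stable" means $s$-stable, $w$ is drawn from $U^m$, and
$$\Lambda=2s^2.$$
For a gate $g$, let $\vec g(z)$ be the standard basis vector indexed by the value $g(z)$.

**Definition 5 (Active Set)** *Given $w$, a set $B\subseteq[m]$ is* safe at $z$ *if $z^J$ is stable for all $J\subseteq B$. It is* active for $g$ at $z$ *if it is safe at $z$ and $\partial_B\vec g(z)\neq0$.*

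Both properties depend only on $z$ and $w_B$.

**Lemma 2 (Few Active Sets)** *For every gate $g$, every $z$, and every integer $0\le a\le s/4$,*
$$\sum_{|B|=a}\Pr_w[B\text{ is active for }g\text{ at }z]\le\Lambda^a .$$

**Proof:** Call $B$ *minimal at $z$* if it is safe at $z$, $g(z^B)\ne g(z)$, and $g(z^J)=g(z)$ for all $J\subsetneq B$. Let $M=s^2/2$. We first show, by induction on $a\ge1$ and for all $z$, that the expected number of minimal sets of size $a$ is at most $M^a$.

Suppose that this fails for $a$ at $z$. Then $z$ is stable, since otherwise no set is safe. Let $q=1/s$, and let $Q$ contain each index independently with probability $q$. Let $X_B$ indicate that $B$ is minimal and $B\subseteq Q$, and put $X=\sum_{|B|=a}X_B$. By assumption, $E[X]>(qM)^a$.

Let $Y$ indicate that $g(z^Q)\ne g(z)$. Stability gives $E[Y]\le1/4$. Now condition on $X_B=1$ and on $w_B$. Then $z^Q$ is a resampling of the stable sample $z^B$, conditioned on leaving $B$ untouched. That condition has probability at least $1-aq\ge3/4$. So $g(z^Q)\neq g(z^B)$ with probability at most $1/3$, and $Y=1$ with probability at least $2/3$. Therefore
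$$\mathrm{Cov}(X,Y)\ge(2/3-1/4)\,E[X].$$
Since $\mathrm{Var}(Y)\le1/4$, Cauchy–Schwarz gives
$$\mathrm{Var}(X)\ge\tfrac{25}{36}\,E[X]^2.\tag{5}$$

On the other hand, $X_B$ and $X_{B'}$ are independent when $B$ and $B'$ are disjoint. Suppose $B\cap B'=I$ with $|I|=j<a$. If $B'$ is minimal at $z$, then $B'\setminus I$ is minimal at $z^I$. So, given $X_B=1$ and $w_B$, the induction hypothesis bounds the expectation of $\sum_{B':B'\cap B=I}X_{B'}$ by $(qM)^{a-j}$ for $j\geq1$. The same bound is trivial for $j=a$. Thus
$$\mathrm{Var}(X)\le E[X]\sum_{j=1}^a\binom aj(qM)^{a-j}\le E[X]^2\Big(\big(1+\tfrac2s\big)^a-1\Big)\le(\sqrt e-1)\,E[X]^2 .$$
Since $\sqrt e-1<25/36$, this contradicts (5), and the induction is complete.

We now prove the lemma by a second induction on $a$. The case $a=0$ is trivial. If a nonempty $B$ is active at $z$, then $g(z^J)$ is not constant over $J\subseteq B$, so $B$ contains a minimal set $I$. By (2), $B\setminus I$ is active at $z^J$ for some $J\subseteq I$. Conditioning on $w_I$, we bound the expected number of active sets of size $a$ by
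$$\sum_{j=1}^aM^j\,2^j\,\Lambda^{a-j}=\Lambda^a\sum_{j=1}^a2^{-j}\le\Lambda^a.\qquad■$$

### 3.3 Two Lemmas About the Structure of Active Sets

**Lemma 3 (Union)** *Let $g$ have arguments $g_1$ and $g_2$. If $\partial_B\vec g(z)\ne0$, then $B=B_1\cup B_2$ for some sets with $\partial_{B_1}\vec g_1(z)\ne0$ and $\partial_{B_2}\vec g_2(z)\ne0$.*

**Proof:** The vector $\vec g$ is a fixed linear function of $\vec g_1\otimes\vec g_2$. Multiplying the expansions (1) gives
$$\partial_B(\vec g_1\otimes\vec g_2)=\sum_{B_1\cup B_2=B}\partial_{B_1}\vec g_1\otimes\partial_{B_2}\vec g_2 .$$
Some term of this sum must be nonzero. ■

Given $z$ and $w$, we define the family $\mathcal R_j$ of sets that can be described in $j$ steps. Let $\mathcal R_0=\{\emptyset\}$. The family $\mathcal R_{j+1}$ consists of $\mathcal R_j$ and all disjoint unions $R\cup A$ in which $R\in\mathcal R_j$, and $A$ is nonempty and active for some gate at $z^J$, for some $J\subseteq R$. Whether $R\in\mathcal R_j$ depends only on $z$ and $w_R$.

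**Lemma 4 (One Example Is Left Free)** *The following hold for every $z$.*

*(a) For $0\le a\le s/4$, we have $\sum_{|R|=a}\Pr_w[R\in\mathcal R_j]\le(2^a|C|)^j\Lambda^a$.*

*(b) Let $T\ne\emptyset$ be active for the output gate at $z$, and let $j\ge\min\{\mathrm{rank}(C),\lfloor\log|T|\rfloor\}$. Then $T\setminus\{i\}\in\mathcal R_j$ for some $i\in T$.*

**Proof:** (a) Call the sum $N_j(a)$. To extend a set $R$ of size $a'<a$, we choose a gate and a subset $J\subseteq R$. Given $w_R$, Lemma 2 applies at the sample $z^J$. Hence
$$N_{j+1}(a)\le N_j(a)+\sum_{a'<a}N_j(a')\,|C|\,2^{a'}\Lambda^{a-a'}.$$
The claim follows by induction on $j$, since $1+|C|(2^a-1)\le2^a|C|$.

(b) After $l$ steps, we maintain a partition $T=R\cup A$ with $R\in\mathcal R_l$ and $A\ne\emptyset$. We also maintain a gate $g$ that *covers* $A$. By this we mean that $\partial_B\vec g(z)\ne0$ for some $B$ with $A\subseteq B\subseteq T$. Initially $A=T$ and $g$ is the output gate. We stop when $|A|=1$.

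Suppose $|A|\ge2$. As long as an argument of $g$ covers $A$, replace $g$ by that argument. This does not increase the rank. An input gate cannot cover $A$, because it reads only one example. So we arrive at a gate $g$ that covers $A$, while its arguments $g_1$ and $g_2$ do not. Write $B=B_1\cup B_2$ as in Lemma 3. The sets $A\setminus B_1$ and $A\setminus B_2$ are then nonempty and disjoint.

We move $A\cap B_2$ into $R$. By (2), there is a set $J\subseteq B_2\setminus A\subseteq R$ with $\partial_{A\cap B_2}\vec g_2(z^J)\ne0$. The set $A\cap B_2$ is nonempty, and it is safe at $z^J$ because $T$ is safe at $z$. So $R\cup(A\cap B_2)\in\mathcal R_{l+1}$. The remainder $A\setminus B_2$ lies in $B_1$, so $g_1$ covers it. This completes the step.

We are free to decide which argument is called $g_1$. If we always arrange that $|A\setminus B_2|\le|A\setminus B_1|$, then each step at least halves $A$, and there are at most $\lfloor\log|T|\rfloor$ steps. If we always let $g_1$ be an argument of least rank, then each step lowers the rank of $g$, and there are at most $\mathrm{rank}(C)$ steps. ■

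### 3.4 Expanding the Acceptance Probability

We return to labeled examples. Let $C$ be a query of the learner, and put $s=\gamma^{-1/6}$, $\delta=S^{-2}$ and $k=\lfloor L\rfloor$. Since $s\ge16\log S$ by (3), we have
$$k+1\le s/4,\qquad8\gamma\Lambda=16s^{-4}\le\sqrt\gamma\le1/4 .\tag{6}$$

Fix $f,\psi:\Sigma\to[-1,1]$. For $t\in[0,1]$, let $P^{(t)}=P_{\psi+t(f-\psi)}$. Its derivative in $t$ is $\ell\cdot U$, where
$$\ell(x,y)=\gamma y\,(f(x)-\psi(x)),\qquad|\ell|\le2\gamma,\qquad E_U[\ell]=0 .$$

Let $G_T(z)$ indicate that $T$ is safe at $z$, and put $\alpha_T(z)=G_T(z)\,\partial_TC(z)$. These functions do not depend on $t$, $f$ or $\psi$. We have $|\alpha_T|\le2^{|T|}$, and $\alpha_T\ne0$ only when $T$ is active for the output gate.

Let $E_{T,t}$ denote expectation when $w\sim U^m$, $z_i\sim U$ for $i\in T$, and $z_i\sim P^{(t)}$ for $i\notin T$, all independently. This law of $z$ is pointwise at most $2^{|T|}$ times $(P^{(t)})^m$. Define
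$$\Psi_a(t)=\sum_{|T|=a}E_{T,t}\Big[\alpha_T(z)\prod_{i\in T}\ell(w_i)\Big].$$
By Lemma 2, for $a\le k+1$,
$$|\Psi_a(t)|\le(2\gamma)^a\,2^a\,2^a\Lambda^a=(8\gamma\Lambda)^a.\tag{7}$$
Without the factors $G_T$, the $\Psi_a$ would be the Taylor coefficients of the acceptance probability. The next lemma shows that they still behave like Taylor coefficients.

**Lemma 5 (Expansion)** $\ \Big|p_C(f)-p_C(\psi)-\sum_{a=1}^k\Psi_a(0)\Big|\le4|C|/S^2.$

**Proof:** Let $0\le a\le k$. Differentiating the law of each $z_j$ with $j\notin T$, and using $E_U[\ell]=0$, we get
$$\Psi_a'(t)=\sum_{|T|=a}\sum_{j\notin T}E_{T\cup\{j\},t}\Big[\big(\alpha_T(z^{\{j\}})-\alpha_T(z)\big)\prod_{i\in T\cup\{j\}}\ell(w_i)\Big].$$
Since $G_{T\cup\{j\}}(z)=G_T(z)\,G_T(z^{\{j\}})$, the difference in this formula equals
$$\alpha_{T\cup\{j\}}(z)+\alpha_T(z^{\{j\}})\big(1-G_T(z)\big)-\alpha_T(z)\big(1-G_T(z^{\{j\}})\big).$$
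The first term contributes $(a+1)\Psi_{a+1}(t)$. Let $\varepsilon_a(t)$ be the contribution of the other two.

Under $E_{T\cup\{j\},t}$, we may exchange $z_i$ and $w_i$ for any $i\in T\cup\{j\}$. The exchange at $j$ shows that the last two terms have the same expected absolute value. Next,
$$1-G_T(z^{\{j\}})\le\sum_{J\subseteq T}\mathbf 1[z^{J\cup\{j\}}\text{ is unstable}].$$
The exchange at the indices in $J$ preserves $|\alpha_T(z)|$, and turns $z^{J\cup\{j\}}$ into $z^{\{j\}}$. Finally, we change the law of $z$ to $(P^{(t)})^m$, at a cost of $2^{a+1}$. Together these give
$$|\varepsilon_a(t)|\le(2\gamma)^{a+1}\cdot2\cdot2^a\cdot2^{a+1}\sum_{j=1}^mE_{\emptyset,t}\Big[\mathbf 1[z^{\{j\}}\text{ is unstable}]\sum_{|T|=a,\ j\notin T}|\alpha_T(z)|\Big].$$
Given $z$ and $w_j$, the inner sum has expectation at most $2^a\Lambda^a$, by Lemma 2. The sample $z^{\{j\}}$ is unstable with probability at most $2\delta$. Hence
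$$|\varepsilon_a(t)|\le16\gamma\,(16\gamma\Lambda)^a\,m\delta,$$
and (6) gives $\sum_{a\le k}|\varepsilon_a(t)|\le m\delta$.

Now let $\Phi(t)=\sum_{a=0}^k(1-t)^a\Psi_a(t)$. Its derivative telescopes:
$$\Phi'(t)=(k+1)(1-t)^k\Psi_{k+1}(t)+\sum_{a=0}^k(1-t)^a\varepsilon_a(t).$$
By (6) and (7), $|\Psi_{k+1}|\le\gamma^{L/2}=S^{-2}$. Integrating, we get $|\Phi(1)-\Phi(0)|\le S^{-2}+m\delta$.

Here $\Phi(1)=\Psi_0(1)$ is within $\delta$ of $p_C(f)$. Also $\Phi(0)=\sum_{a=0}^k\Psi_a(0)$, and $\Psi_0(0)$ is within $\delta$ of $p_C(\psi)$. The total error is at most $(m+3)/S^2\le4|C|/S^2$. ■

### 3.5 From Circuits to Statistical Queries

The next lemma says that whenever $C$ distinguishes $f$ from $\psi$, so does a random statistical query. The distribution of that query does not depend on $f$.

**Lemma 6** *For every query $C$ of the learner and every $\psi:\Sigma\to[-1,1]$, there is a finitely supported measure $\nu$ on functions $v:\Sigma\to[-1,1]$ with*
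$$\int d\nu\le W,\qquad\int\|v\|^2\,d\nu\le1,$$
*such that for all $f:\Sigma\to[-1,1]$,*
$$|p_C(f)-p_C(\psi)|\le\int|\langle v,f-\psi\rangle|\,d\nu+4|C|/S^2 .$$

**Proof:** Suppose $1\le|T|\le k$ and $\alpha_T(z)\ne0$. Let $i(T)$ be the least $i\in T$ with $T\setminus\{i\}\in\mathcal R_r$. It exists by Lemma 4(b), and it depends only on $z$ and $w_T$. Put
$$\sigma_T(z)=\prod_{i\in T}\frac{U(z_i)}{P_\psi(z_i)}\le2^{|T|}.$$

Consider a tuple $(a,z,R,w_R,i)$ with $1\le a\le k$, $|R|=a-1$ and $i\notin R$. Let $T=R\cup\{i\}$. Define a function of the one remaining example $w_i=(x,y)$, and its part that is odd in $y$:
$$\phi(x,y)=4^{-a}\sigma_T(z)\,\alpha_T(z)\,\mathbf 1[i(T)=i],\qquad v(x)=\frac{\phi(x,1)-\phi(x,-1)}2 .$$
Then $|v|\le1$ and $E_U[\phi\,\ell]=\gamma\langle v,f-\psi\rangle$. Moreover, $\phi$ vanishes identically unless $R\in\mathcal R_r$, and this condition does not involve $w_i$.

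For each tuple with $R\in\mathcal R_r$, let $\nu$ place mass $(8\gamma)^a\,P_\psi^m(z)\,U^{a-1}(w_R)$ on the corresponding $v$. In the sum that defines $\Psi_a(0)$, split each term according to $i(T)$, integrate over $w_i$ first, and bound the other $a-1$ factors $\ell(w_j)$ by $2\gamma$. This gives
$$\sum_{a=1}^k|\Psi_a(0)|\le\int|\langle v,f-\psi\rangle|\,d\nu .$$
With Lemma 5, this proves the last inequality of the lemma.

By Lemma 4(a), by (6), and since $2^k\le S^\theta$,
$$\int d\nu\le\sum_{a=1}^k(8\gamma)^a\,m\,(2^kS)^r\Lambda^{a-1}\le S\,(2^kS)^r\le W .$$
Finally, $\|v\|^2\le\Pr_{w_i}[\alpha_T(z)\ne0\text{ and }i(T)=i]$. So Lemma 2 gives $\int\|v\|^2d\nu\le\sum_{a\ge1}(8\gamma\Lambda)^a\le1$. ■

**Proof: (of Theorem 1)** Run the learner against the oracles for $f$ and for $\psi$ with the same coins. Couple the answers optimally for as long as the two runs agree. The probability that they ever differ is at most
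$$E\sum_j|p_{C_j}(f)-p_{C_j}(\psi)|,$$
where $C_1,C_2,\dots$ are the queries of the run against $\psi$. These queries do not depend on $f$. For the measure $\nu$ that Lemma 6 assigns to any one of them, Cauchy–Schwarz gives
$$E_f\int|\langle v,f-\psi\rangle|\,d\nu\le\sqrt\kappa\int\|v\|\,d\nu\le\sqrt{\kappa W}.$$
There are at most $S$ queries, and their total size is at most $S$. So, on average over $f$, the runs differ with probability at most $S\sqrt{\kappa W}+4/S$.

The hypothesis $H$ of the run against $\psi$ is independent of $f$, so its average advantage is $E\langle H,\psi\rangle\le\xi_0$. Since advantages lie in $[-1,1]$, the theorem follows. ■

## 4 The Simulation: Stable Learners Are SQ Learners

Lemma 6 holds around every reference function $\psi$. So an SQ algorithm can keep improving $\psi$ until the learner's circuit cannot tell it from the target.

**Theorem 2** *For every stable learner with budget $S$, there is a randomized algorithm that makes $S^{O(r+1)}$ queries of tolerance $S^{-O(r+1)}$ to an adversarial SQ-oracle, and whose output is within statistical distance $6/S$ of the learner's output, for every target $f$.*

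**Proof:** Let $\tau=1/(5WS^2)$ and $N=\lceil\tau^{-1}\ln(2S/\tau^2)\rceil$. The algorithm runs the learner and maintains $\psi:\Sigma\to[-1,1]$, initially 0. When the learner submits $C$, the algorithm performs the following test.

1. Take the measure $\nu$ of Lemma 6 for $C$ and $\psi$. If $\nu\neq0$, draw $N$ functions $v$ from its normalization. For each, estimate $\langle v,f-\psi\rangle$ within $\tau$, using the query $y\,v(x)$.
2. If some estimate exceeds $2\tau$ in absolute value, add $\pm\tau v$ to $\psi$, with the sign of that estimate. Clip the values of $\psi$ to $[-1,1]$, and start a new test.
3. Otherwise the test passes. Generate $z$ from $P_\psi^m$, and give $C(z)$ to the learner.

An update lowers $\|f-\psi\|^2$ by at least $2\tau^2-\tau^2$, since clipping can only move $\psi$ closer to $f$. So there are at most $\tau^{-2}$ updates, and at most $S+\tau^{-2}\le2\tau^{-2}$ tests. This gives the bound on the number of queries.

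Call a test *bad* if $|\langle v,f-\psi\rangle|>3\tau$ on more than a $\tau$ fraction of the mass of $\nu$. A bad test passes with probability at most $e^{-\tau N}$, whatever the oracle answers. So the probability that any bad test passes is at most $1/S$.

For a test that is not bad, Lemma 6 gives
$$|p_C(f)-p_C(\psi)|\le W(3\tau+2\tau)+4|C|/S^2\le5|C|/S^2 .$$
Couple each such answer with that of the true oracle. The sizes of the circuits sum to at most $S$, so these couplings fail with total probability at most $5/S$. ■

**Corollary 2** *Let $\mathcal F_n$ be concept classes with known distributions $D_n$. Consider learning to error $\epsilon$ with probability $3/4$, for $n/\epsilon$ large. The following are equivalent.*

*(i) It can be done with $\mathrm{poly}(n/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n/\epsilon)$.*

*(ii) For some $c\ge1$ and all $\gamma\le(\epsilon/n)^c$, it can be done by a stable learner with budget $(n/(\epsilon\gamma))^c$.*

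**Proof:** In the SQ model, the success probability can be amplified by repeating the algorithm and testing its hypotheses. So small losses in this probability do not matter.

That (i) implies (ii) is Kearns's simulation. Write a boolean query as $g_0(x)+y\,g_1(x)$. Its mean under $P_f$ is $E_D[g_0]+\gamma\langle g_1,f\rangle$, and the first term is known. So $\langle g_1,f\rangle$ can be estimated with circuits of one gate, at a cost polynomial in $1/\gamma$ and the inverse tolerance.

For the converse, take $\gamma=(\epsilon/n)^c$. Then (3) holds and $L=4(c+1)$, so $r=O(1)$. Apply Theorem 2. ■

## 5 Applications

### 5.1 The Complexity of Noisy PARITY

Let $D$ be uniform on $\{0,1\}^n$, and let the concepts be the $2^n$ PARITY functions.

**Theorem 3** *Let $2^{-o(n)}\le\gamma\le n^{-12}$, and put $K=n/\log(1/\gamma)$. The least budget of a stable learner that has advantage at least $1/2$ on every PARITY function is*
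$$2^{(1+o(1))\,n/\log K}.$$

**Proof of the lower bound:** We may assume that $S\le2^n$, so that (3) holds and $L\le4K$. We may also assume that $S\ge32$, because circuits on fewer than 32 examples are $(128,0)$-stable.

For a uniformly random target, $\xi_0=2^{-n}$ and $\kappa\le2^{-n}$. So Theorem 1 gives $S^2W\ge2^{n-7}$ for large $n$, and
$$\log S\ge\frac{n-7}{3+(1+\theta)\log(4K)} .$$
Since $\theta\to0$ and $K\to\infty$, this is the claimed bound. ■

**Proof of the upper bound:** We use the BKW algorithm in the tree form of Wagner [W02]. Our task is to implement it by a stable circuit without losing anything in the exponent. Put
$$a=\lfloor\log K-2\log\log K\rfloor,\qquad b=\lfloor n/(a+1)\rfloor,\qquad t=4n,\qquad s=n^2,$$
and let $\rho\in[1/(16t),1/(8t)]$ be a power of two. Then $b=(1+o(1))n/\log K$, and for large $n$,
$$2^a\log n\le2^a\log(1/\gamma)=o(b),\qquad2^at\le s/16.\tag{8}$$

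*The circuit.* We build a circuit whose output reveals $f(e_j)$, where $e_j$ is a unit vector. Split the first $(a+1)b$ coordinates into blocks $0,\dots,a$ of $b$ bits each. Take a complete binary tree of height $a$, and give each leaf its own list of $\rho2^b$ examples. Add $e_j$ to the vectors in the first list. All sums are modulo 2.

For a node $u$ of height $i$, a *$u$-tuple* consists of one example from each leaf below $u$, subject to one condition at every internal node $u'$ of the subtree of $u$. If $u'$ has height $i'$, then block $i'-1$ of the sum of the examples below $u'$ must vanish.

A $u$-tuple has two addresses of $b$ bits. Its *final address* is block $i$ of its sum. If $u$ is internal, its *initial address* is the common final address of its two halves. The examples at a leaf get fixed, distinct initial addresses that begin with 0.

For $0\le l\le b$ and $c\in\{0,1\}^b$, the *slot* $(u,l,c)$ is a gate. Its value is the set of all $u$-tuples, with their indices and labels, whose final address agrees with $c$ on the first $l$ bits and whose initial address agrees with $c$ on the other bits. The slots are computed as follows.

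- For $l\ge1$, the slot is a function of the two slots $(u,l-1,c')$ in which $c'$ agrees with $c$ outside bit $l$.
- For $l=0$ and $u$ internal, it is the product of the slots $(u_1,b,c)$ and $(u_2,b,c)$ of the children of $u$.
- For $l=0$ and $u$ a leaf, it is an input gate, possibly constant.

If the slot $(\text{root},b,0)$ contains a tuple with sum zero, the circuit outputs the product of the labels of the first such tuple. Otherwise it outputs an unbiased sign, read from a coordinate of one spare example. The size is at most $2^{a+1}(b+1)2^b+2$.

*A counting claim.* Fix a slot that is not an input gate. Suppose that each leaf below its node offers at most $t$ *old* candidates with fixed vectors. Suppose that it also offers at most one *new* candidate for each position of its list, and that the new vectors are independent and uniform. We claim that the expected number of tuples of candidates that belong to the slot, and are not entirely old, is at most $1/2$.

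At a leaf, at most $2^{l-1}$ positions are eligible, and each succeeds with probability $2^{-l}$. So let the node have height $i\ge1$.

Fix the nonempty set $N$ of leaves at which the tuple is new. There are at most $(\rho2^b)^{|N|}t^{2^i-|N|}$ such tuples. The number of internal nodes with a leaf of $N$ below them is $|N|-1+\omega$, where $\omega$ counts those that have such leaves below only one child. Each of them imposes $b$ linear conditions on the new vectors. These conditions are independent, since different heights use different blocks, and nodes of equal height use disjoint leaves. If $N$ meets both halves of the subtree, then the address $c$ imposes $b$ further independent conditions. There are three cases.

- If $N$ contains all the leaves, a tuple succeeds with probability $2^{-b|N|}$. The contribution is at most $\rho$.
- If $N$ is exactly one half, then $\omega=1$. Each of the two halves contributes at most $(\rho t)^{2^{i-1}}\le1/8$.
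- Otherwise, either $N$ meets both halves and $\omega\ge1$, or $\omega\ge2$. A tuple then succeeds with probability at most $2^{-b(|N|+1)}$. All these sets together contribute at most $2^{-b}(t+1)^{2^a}$, which is $o(1)$ by (8).

This proves the claim.

*Stability.* Membership in a slot depends only on the vectors, and these are uniform under every $P_\psi$. Fix a slot that is not an input gate. Resampling a set $Q$ can change its value only if $Q$ meets one of its old tuples or one of its new tuples.

Consider sequences of $t$ tuples in the slot, each containing an example absent from the earlier ones. Applying the claim $t$ times shows that the expected number of such sequences is at most $2^{-t}$. So, with probability at least $1-2^{-t}$, the tuples in the slot involve at most $2^at$ examples. In that case, at any rate $q\le1/s$, the set $Q$ meets them with probability at most $1/16$, by (8).

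For the new tuples, let $\beta(z)$ be the probability, over $w$ and a set $Q$ of rate $1/s$, that there are a tuple $T$ and a nonempty $J\subseteq T\cap Q$ such that $T$ belongs to the slot on input $z^J$. This event is monotone in $Q$. So $\beta(z)$ bounds the probability that $Q$ meets a new tuple, at every rate $q\le1/s$.

Now $\beta(z)^t$ is the probability that the event occurs in each of $t$ independent trials. Take a union bound over the witnesses $(T,J)$, one trial at a time, conditioning on the vectors used by the earlier witnesses. Fix the set of leaves occupied by $J$. The claim applies, with the fresh vectors of the current trial as the candidates at those leaves. Also, $J\subseteq Q$ has probability $s^{-|J|}$. So each trial contributes a factor of at most
$$\tfrac12\big((1+1/s)^{2^a}-1\big)\le2^a/s\le1/16 .$$
Thus $E[\beta(z)^t]\le16^{-t}$, and $\beta(z)\le1/8$ with probability at least $1-2^{-t}$.

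Except with probability $2|C|2^{-t}$, then, every slot changes with probability at most $3/16$. The spare example adds at most $1/s$ at the output gate. So the circuit is $(n^2,2|C|2^{-4n})$-stable. Since $n^2\le\gamma^{-1/6}$, this suffices for any budget $S\le2^n$.

*Correctness.* Let $X$ count the root tuples with sum zero. Then
$$E[X]=(\rho2^b)^{2^a}\,2^{-b(2^a-1)}\,2^{-(n-ab)}\ge\rho^{2^a}2^{-a}.$$
The claim gives $E[X(X-1)]\le E[X]/2$, so $\Pr[X\ge1]\ge E[X]/2$.

The original vectors of the chosen tuple sum to $e_j$, and the choice ignores the labels. So the output has mean $\Pr[X\ge1]\,\gamma^{2^a}f(e_j)$, whose absolute value is $2^{-o(b)}$ by (8). Repeating the query $2^{o(b)}$ times for each $j$ identifies $f$ with probability $1-o(1)$. The total size is $2^{(1+o(1))b}$. ■

### 5.2 Dense k-SUM

Lemma 4 does not mention labels, so it also applies to search problems.

**Theorem 4** *Fix $k\ge2$ and $h$. Let a selection circuit of depth $h$ and size $S$ read $m$ independent uniform elements of an abelian group of order $N$. Suppose that with probability at least $1/2$ it outputs $k$ distinct indices whose elements sum to zero. Then, whatever $m$ is,*
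$$S\ge N^{1/(\lfloor\log k\rfloor+1)}/(\log N)^{O(1)} .$$

**Proof:** Assume that $S\le N$, and let $U$ be uniform on the group. By adding $O(m)$ gates and $O(1)$ depth, we obtain a circuit $C$ that outputs $\{(i,z_i):i\in T\}$ in place of the index set $T$. By Lemma 1 with $t=O(\log N)$, there is an $s=(\log N)^{O(1)}$, at least $4k$, for which a uniform sample is unstable with probability at most $\delta=N^{-k-1}$.

Let $z$ and $w$ be independent and uniform. The success probability is
$$\sum_{|T|=k}\Pr\Big[C(z^T)=\{(i,w_i):i\in T\}\ \text{ and }\ \sum_{i\in T}w_i=0\Big].$$
The outcomes in which $z_i=w_i$ for some $i\in T$ contribute at most $k/N$, since $z_T$ is independent of $z^T$. Those in which $T$ is not safe contribute at most $m^k2^k\delta\le2^k/N$.

In every other outcome, the value $C(z^T)$ differs from $C(z^J)$ for all $J\subsetneq T$. So $T$ is active for the output gate. By Lemma 4(b), $T\setminus\{i\}\in\mathcal R_{\lfloor\log k\rfloor}$ for some $i\in T$. For a fixed $i$, this event does not depend on $w_i$, so given it, the sum vanishes with probability $1/N$. Lemma 4(a) now yields
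$$\frac12\le\frac{k+2^k}N+\frac{m\,(2^k|C|)^{\lfloor\log k\rfloor}\Lambda^{k-1}}N .$$
Since $m\le S$ and $|C|=O(S)$, the theorem follows. ■

## 6 Conclusion and Future Work

At high noise rates, the eigenvalue that controls the honest SQ-oracle also controls learners that combine examples by stable circuits. Such a learner can divide the exponent of the SQ bound by about the logarithm of the number of examples it combines, and the noise limits that number. The BKW algorithm attains this gain.

We leave three problems open.

- **Constant noise rates.** Gates of unlimited power make the problem trivial at constant noise and logarithmic depth. Is there a weaker model that contains BKW and admits a matching lower bound at constant noise?
- **Averages inside a batch.** Can the theorems be extended to circuits that compute an average over a batch, and then use it to select examples from the same batch?
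- **Unstable learners.** Kearns's question for a fixed distribution remains open in general. By Corollary 2, a learner whose cost is polynomial in $1/\gamma$, for a class of superpolynomial SQ complexity, must use unstable computation.

## A Proof That Small-Depth Circuits Are Stable

We use Håstad's switching lemma [H86], in the form of [T22, Lemma 1]. A *$p$-random restriction* leaves each boolean variable free with probability $p$, and otherwise gives it a uniform value. The *canonical tree* of an ordered DNF takes the first term that is not yet falsified and queries its free variables. It halts if that term is satisfied, and repeats otherwise. So it identifies the first satisfied term, or finds that there is none.

The switching lemma states that if the terms have width at most $\omega$ and $p<1/9$, then after a $p$-random restriction the canonical tree has depth at least $t$ with probability at most $(9p\omega)^t$.

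**Proof: (of Lemma 1)** Draw two independent samples from $P^m$, and let the $i$-th boolean variable choose between their $i$-th examples. Every gate becomes a function of $m$ boolean variables, and each input gate has a decision tree of depth at most 1. We apply $h$ successive $p_0$-random restrictions, where $p_0=1/(36t)$.

Suppose that after $j$ restrictions, all gates of depth at most $j$ have decision trees of depth at most $t$. The value of a gate of depth $j+1$ is then determined by the first satisfied term of an ordered DNF of width at most $2t$.

- For a binary gate, the terms are the consistent pairs of paths in the trees of its arguments.
- For a selection gate, or any gate of its chain, the terms are the paths that lead to non-blank values, listed in the order of the arguments.

So after the next restriction, the gate has a tree of depth at most $t$, except with probability $(18tp_0)^t=2^{-t}$. Say that the experiment *fails* if some gate has no such tree at the end. It fails with probability at most $|C|2^{-t}$.

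Each variable remains free with probability $p=p_0^h$. Let $z$ be the sample obtained by setting the free variables to 0. For a free variable $i$, let $w_i$ be the other example at position $i$. Then $z$ has law $P^m$, and it is independent of the set of free variables and of the $w_i$.

Let $q\le(36t)^{-(h+1)}$. Put each free $i$ into $Q$, independently, with probability
$$\frac qp\cdot\frac{U(w_i)}{P(w_i)}\le\frac{2q}p\le\frac1{18t}.$$
Given $z$, the sample $z^Q$ is exactly a resampling of $z$ at rate $q$.

If the experiment does not fail, a gate can change only when $Q$ contains one of the at most $t$ variables that its tree queries on $z$. This has probability at most $1/18$. So $z$ is stable whenever $\Pr[\text{failure}\mid z]\le1/8$. By Markov's inequality, this holds with probability at least $1-8|C|2^{-t}$. ■
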